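# Imputation-based permutation tests for right-censored data: size one and the cost of a repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KONP tests of Gorfine, Schlesinger and Hsu handle unequal censoring by permuting group labels and imputing the missing times. We show that their type I error can approach one. With two groups of equal size, this happens along a subsequence of sample sizes for a dense $G_\delta$ set of fixed null distributions, even when censoring is equal. We then study resampling procedures that are asymptotically exact for every statistic, uniformly over continuous null distributions, and that may set some of the $n$ subjects aside. If only $O(\sqrt n)$ are set aside, every statistic is nearly powerless against some local alternative that a weighted logrank test detects with probability close to one. Setting aside any number of order between $\sqrt n$ and $n$ suffices. We construct a procedure that has a finite-sample level bound for every statistic under arbitrarily unequal censoring, and that loses no local power for regular statistics such as weighted logrank statistics.

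**Keywords:** Exchangeability; Imputation; Lower bound; Permutation test; Right censoring; Sample-space partition.

## 1 Introduction

Without censoring, a permutation test of equality of $K$ distributions is valid whichever statistic is used. A statistic can therefore be designed for power alone, even if its null distribution is intractable. This freedom is valuable when hazards are non-proportional, but it is lost when the groups are censored differently.

Several remedies exist. Jennrich (1984) equalized follow-up by artificial censoring, which discards information. Heinze et al. (2003) conditioned on the observed risk sets or on the realized follow-up. Studentized permutation tests are exact under equal censoring and otherwise asymptotically valid for statistics of logrank type (Neuhaus, 1993; Ditzhaus and Friedrich, 2020). The tests of ter Schure et al. (2024) and de Roos and Jacobs (2026) are valid at every sample size, but their statistic must be a test martingale.

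Wang et al. (2010) proposed to permute the labels and impute the missing failure and censoring times from Kaplan–Meier (KM) estimates. This produces complete datasets, to which any statistic can be applied. Gorfine et al. (2019) combined it with the sample-space partitions of Heller et al. (2013) to obtain the $K$-sample omnibus non-proportional hazards (KONP) tests. Their evidence for the level of these tests comes from simulations.

In this work we determine how far this approach can be taken. Theorem 1 shows that the worst-case size of the two-sample KONP tests tends to one in every neighborhood of every absolutely continuous null. Theorem 2 shows that no other imputation rule can restore exactness for all statistics and keep local power, unless many more than $\sqrt n$ subjects are left out of the statistic. Theorems 3 and 4 give a procedure that attains this threshold. To our knowledge, it is the first resampling procedure under unequal censoring that combines a finite-sample level bound for all statistics with full local power for the standard ones.

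## 2 The size of the KONP tests

### 2.1 Motivation and Notation

Group $k$ has $n_k$ independent subjects, $n=\sum_k n_k$, and $n_k/n\to\pi_k>0$, with $K$ fixed. A subject has independent failure and censoring times $X$ and $C$, with survival functions $S_k$ and $G_k$. All these distributions are continuous and supported in $(0,\infty)$. A *record* consists of $T=\min(X,C)$, $\Delta=I(X\le C)$ and the group label. Put $y_k=S_kG_k$.

The null hypothesis is $S_1=\dots=S_K=S$, with $G_1,\dots,G_K$ unrestricted. The cumulative hazards of $S$ and $G_k$ are $\Lambda$ and $\Lambda_k^c$. In this section $K=2$ and $n_1=n_2=\nu$.

### 2.2 The Test Statistic

An ordered pair $(i,j)$ of observed failures defines the interval with endpoints $T_j$ and $2T_i-T_j$. Let $b_{ij}$ be its right endpoint, and $\mu_k$ its mass under the KM estimator of group $k$. Form a $2\times2$ table whose column $k$ has entries $\nu\mu_k-e_k$ and $\nu(1-\mu_k)$, where $e_k$ counts the members of $\{i,j\}$ in group $k$. The entries are nonnegative, since each failure has KM mass at least $1/\nu$.

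The pair is *eligible* if $b_{ij}\le\tau$. When the largest time in each group is censored, $\tau$ is the smaller of the two groups' last failure times; only this case will matter. The KONP statistic $Q$ is the average of the Pearson statistics, or of the likelihood-ratio statistics, of the eligible tables.

### 2.3 The Permutation Procedure

The labels are permuted at random, and a subject whose label is unchanged keeps its record. A subject moved into group $k$ receives a censoring time drawn from the KM estimator $\widehat G_k$. If it was censored at $T_i$, it also receives a failure time drawn from $\widehat S(\cdot)/\widehat S(T_i)$, where $\widehat S$ is the pooled KM estimator. Mass left over by $\widehat S$ is placed beyond the last observed failure and yields a censored record. Other degenerate cases may be handled by any fixed rule.

Let $Q^p$ be the statistic of the resulting dataset. The $p$-value is the fraction of replicates with $Q^p\ge Q$.

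Let $\mathcal P$ be the space of null triples $(S,G_1,G_2)$ having densities, with the $L^1$ metric. Let $\mathcal P_=$ be its subspace with $G_1=G_2$. Both are complete.

**Theorem 1.** *Consider either KONP statistic with $n_1=n_2=\nu$, any numbers of imputations and permutations, and either of the spaces $\mathcal P$ and $\mathcal P_=$.*

*(a) For every nonempty open set $\mathcal O$ and every $\alpha\in(0,1)$,*
$$\lim_{\nu\to\infty}\ \sup_{P\in\mathcal O}P(p\text{-value}\le\alpha)=1 .$$

*(b) For all $P$ in a dense $G_\delta$ set, $\limsup_\nu P(p\text{-value}\le\alpha)=1$ for every $\alpha\in(0,1)$.*

On $\mathcal P_=$ the ordinary permutation test is exact, so the failure is caused by the imputation. Imputation can copy one observed failure into both groups, where the copies cancel. For an isolated failure with a large KM jump, this lowers the expected contribution to the statistic by a fixed fraction. The reflected endpoints $2T_i-T_j$ allow many such failures to contribute equally, and then the accumulated bias exceeds the sampling error. Duplicated observations also explain the bootstrap failure found by Abadie and Imbens (2008) for matching estimators.

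All proofs are in the Supplementary Materials.

## 3 Resampling that is exact for all statistics

### 3.1 A Lower Bound

Let $D_0$ consist of the first $m_k$ records of each group $k$, so that $d_n=\sum_k(n_k-m_k)$ subjects are set aside. A *resampling scheme* is any randomized rule that uses all $n$ records to produce datasets $D_1,\dots,D_B$ with group sizes $m_k$. Here $B\ge1$ may depend on $n$. The procedure of Section 2.3 is a scheme with $d_n=0$.

From now on $Q$ denotes an arbitrary real statistic. With an independent uniform variable $U$, define
$$
p_Q=\frac{\#\{b\ge1:Q(D_b)>Q(D_0)\}+U\,[1+\#\{b\ge1:Q(D_b)=Q(D_0)\}]}{B+1}.
$$
The usual $p$-value $\bar p_Q\ge p_Q$ is obtained by setting $U=1$. We call a scheme *exact for all statistics* if
$$
\sup_{P,\,Q,\,\alpha}|P(p_Q\le\alpha)-\alpha|\to0, \tag{1}
$$
where $P$ ranges over all continuous nulls. Condition (1) holds whenever $(D_0,\dots,D_B)$ is uniformly close in total variation to an exchangeable vector, the criterion used by Barber and Janson (2022).

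Given a null $P$ and bounded functions $u=(u_1,\dots,u_K)$, the *local alternative* $P_n^u$ has hazards $(1+n^{-1/2}u_k)\,d\Lambda$ and unchanged censoring.

**Theorem 2.** *Suppose that a scheme satisfies (1), and fix $\alpha\in(0,1)$.*

*(a) Let $d_n=o(\sqrt n)$, and let $P$ be any null for which each $G_k$ is strictly decreasing on $\{t:y_k(t)>0\}$. For every $u$ and every sequence of statistics $Q_n$,*
$$\limsup_n P_n^u(p_{Q_n}\le\alpha)\le\alpha .$$

*(b) Let $d_n=O(\sqrt n)$, and let all failure and censoring times be standard exponential under $P$. For every $\varepsilon>0$ there is a $u$ such that a weighted logrank test of level $\alpha$ has limiting power above $1-\varepsilon$, whereas for every sequence $Q_n$,*
$$\limsup_n P_n^u(p_{Q_n}\le\alpha)\le\alpha+\varepsilon .$$

The alternatives in (b) are delayed effects: the hazards agree up to a fixed time and are proportional afterwards.

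### 3.2 The Reserve Procedure

Choose an integer $1\le r<\min_k n_k/2$ and $\eta\in(0,1)$. In group $k$, the first $m_k=n_k-2r$ records belong to $D_0$, the next $r$ to a *reserve*, and the last $r$ to a *pilot*. Let $\sigma_k$ be the $\lceil\eta r\rceil$-th largest pilot time of group $k$.

The procedure maintains numbers at risk $R_k^b$ for $b=0,\dots,B$, initially $m_k$, and reserve counts $Z_k$, initially $r$. A subscript $A$ denotes summation over a set $A$ of groups. Read the records of $D_0$ and the reserve in order of time. For a record $(t,\Delta,k)$, do the following.

1. If $\Delta=1$ and $\sigma_k\ge t$, put $A=\{l:\sigma_l\ge t\}$. Otherwise put $A=\{k\}$.
2. If the record is in $D_0$, draw $H$ uniformly from $\{1,\dots,R_A^0\}$. If it is in the reserve, draw $H$ uniformly from $\{R^0_A+1,\dots,R^0_A+Z_A\}$.
3. Independently for each $b\ge1$ with $R_A^b\ge H$, draw $l\in A$ with probability $R_l^b/R_A^b$. Add $(t,\Delta,l)$ to $D_b$ and decrease $R_l^b$ by one.
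4. Decrease $R_k^0$ or $Z_k$ by one, according to the origin of the record.
5. If now $R_l^b>R_l^0+Z_l$ for some $b$ and $l$, declare a *shortage*, set every $D_b$ equal to $D_0$, and stop.

Without a shortage all counts end at zero, so each $D_b$ has the required group sizes. The *reserve test* rejects if there is a shortage or $\bar p_Q\le\alpha$.

Drawing the label of a failure in proportion to the risk sets is the classical idea behind the logrank test, and the use of $H$ is a form of thinning (Lewis and Shedler, 1979). Relabeling changes the later risk sets. The reserve supplies the extra events that an enlarged risk set needs, so no distribution has to be estimated and no time is duplicated within a dataset.

**Theorem 3.** *Let*
$$\delta=K(B+2)\exp\{-\eta r^2/(16n)\}.$$
*Under every continuous null there is an exchangeable vector $(D_0,D_1^*,\dots,D_B^*)$ such that, with probability at least $1-\delta$, there is no shortage and $D_b=D_b^*$ for all $b$. Consequently, for every statistic $Q$, the reserve test has size at most $\alpha+\delta$, and $|P(p_Q\le\alpha)-\alpha|\le\delta$.*

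Since $\delta$ is known, using $\alpha-\delta$ in place of $\alpha$ gives finite-sample level $\alpha$ whenever $\delta<\alpha$.

### 3.3 Power

Fix a null $P$. For bounded $w=(w_1,\dots,w_K)$ put
$$
\psi_k^w(T,\Delta)=\Delta w_k(T)-\int_0^Tw_k\,d\Lambda,\qquad L_w(D)=n^{-1/2}\sum_{(T,\Delta,k)\in D}\psi^w_k(T,\Delta).
$$
Call $w$ a *contrast* if $\sum_k\pi_ky_kw_k=0$. Call $Q_n$ *regular* at $P$ if two conditions hold for samples $D$ from $P$ with group sizes $\pi_kn+o(n)$. First, $Q_n(D)$ has a continuous limit distribution. Second, for each $\varepsilon>0$ there are contrasts $w^1,\dots,w^q$ and a continuous $f$, not depending on the group sizes, with
$$
\limsup_nP\{|Q_n(D)-f(L_{w^1}(D),\dots,L_{w^q}(D))|>\varepsilon\}\le\varepsilon .
$$
The usual martingale representations (Andersen et al., 1993) give this form for nondegenerate weighted logrank statistics with bounded weights, for their finite maxima, and for supremum distances between KM curves over an interval on which all $y_k$ stay away from zero.

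The *oracle test* knows $P$. It computes $\bar p_{Q_n}$ from all $n$ records and $B$ independent samples of the same size from $P$.

**Theorem 4.** *Fix $B$. Let $r/\sqrt n\to\infty$, $r=o(n)$ and $\eta=\sqrt n/r$. Then the reserve procedure satisfies (1), and the following hold.*

*(a) If $Q_n$ is regular at $P$, the powers of the reserve test and the oracle test differ by $o(1)$ under every $P_n^u$.*

*(b) For any statistic, the reserve test is consistent against every fixed continuous alternative with $S_g(x_0)\ne S_l(x_0)$ and $y_g(x_0)y_l(x_0)>0$ for some $g,l,x_0$.*

Here $d_n=2Kr$, so Theorems 2 and 4 leave no gap in the order of $d_n$.

## 4 Discussion and Conclusions

The KONP tests have no general level guarantee, either pointwise or uniformly over a small $L^1$ neighborhood. Our examples depend on sparse late follow-up and very large samples, and they do not contradict the simulations of Gorfine et al. (2019). They show that a validity theorem must restrict the tails.

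The reserve procedure gives the KONP statistics a level guarantee without such restrictions. We have not determined when these particular statistics are regular. The constant in $\delta$ is not optimized, and the bound is informative only for large samples.

Theorem 2 concerns schemes that serve all statistics and all continuous censoring distributions. It does not exclude a calibration designed for one statistic. Whether smooth censoring hazards permit a smaller reserve remains open.

## Supplementary Materials

The *subdistribution functions* of a record are $\mathrm{pr}(T\le x,\Delta=e)$, $e=0,1$. We use two standard facts.

**(F1)** For $\nu$ independent records, not necessarily identically distributed, the empirical subdistribution functions are within $O_P(\nu^{-1/2})$ of their means in supremum norm, uniformly over the laws.

**(F2)** On an interval where the fraction at risk is bounded below, the Nelson–Aalen and KM estimators are Lipschitz functions of the subdistribution functions in supremum norm. This follows from integration by parts and Duhamel's equation (Andersen et al., 1993, Section II.6).

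### Proof of Theorem 1

The expected $p$-value is $\beta_\nu(P)=P(Q^p\ge Q)$, whatever the number of replicates. Hence $P(p\text{-value}\le\alpha)\ge1-\beta_\nu(P)/\alpha$.

**Lemma 1.** *Let $S,G_1,G_2$ be given and absolutely continuous on $[0,t]$, with $S(t)=G_1(t)=G_2(t)=s>0$ and a positive probability of observing a failure in $[0,t]$. For every $\varepsilon>0$ and all large $\nu$, there is an extension $P_\nu\in\mathcal P$ with $G_1=G_2$ on $(t,\infty)$ and $\beta_\nu(P_\nu)<\varepsilon$.*

The lemma implies the theorem. Given any triple, condition each distribution on a long interval $[0,t]$, mix in a little of the uniform distribution there, and leave a small mass $s$ for $(t,\infty)$. Every extension is then close to the given triple, and equal censoring is preserved. This proves (a).

Each $\beta_\nu$ is continuous in $L^1$. Thus $\bigcup_{\nu\ge j}\{\beta_\nu<1/j\}$ is open, and it is dense by the lemma. Intersecting over $j$ proves (b) by Baire's theorem, in the manner of Freedman (1965).

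*Proof of Lemma 1.*

**Step 1: construction.** Fix $\lambda>0$ and an integer $J$, to be chosen in Step 5. For $l=1,\dots,J$ put
$$
\rho=1/\log\nu,\quad a=2t+18J+10,\quad c_l=6J+3l,\quad z_l=a+2c_l,\quad q_l=\nu^{1/20}\rho^l .
$$
After $t$, failures and censorings occur only in the following disjoint windows, with constant density in each.

- *Anchors.* The windows $E_0=(a,a+1)$ and $E_l=(a+c_l,a+c_l+1)$ contain only failures. A failure is observed in $E_l$ with probability $\nu^{-1/10}\rho^l$, for $0\le l\le J$.
- *Stage $l$, for $1\le l\le J$.* Censoring in $(z_l-3,z_l-2)$ reduces the probability of being at risk to $q_l/\nu$. A subject at risk then fails in $(z_l-2,z_l-1)$ with probability $\lambda/q_l$.
- *Closing.* A subject at risk fails in $(z_J+3,z_J+4)$ with probability $1/2$. All remaining censoring mass is in $(z_J+4,z_J+5)$, and all remaining failure mass in $(z_J+5,z_J+6)$.

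With probability tending to one, both $\widehat G_k$ are complete, and each group retains under permutation a closing failure and a closing censoring. Then $\tau\in(z_J+3,z_J+4)$ for both the original and the permuted data.

**Step 2: before the stages.** Put $t_1=z_1-3=a+12J+3$. On $[0,t_1]$ the probabilities of being at risk exceed $s^2/2$. By (F1) and (F2), all KM estimators of the original data have uniform error $O_P(\nu^{-1/2})$ there.

The same holds for the permuted data. Given the data and the permutation, the new records are independent, so (F1) applies conditionally. Replace $\widehat S$ and $\widehat G_k$ by $S$ and $G_k$ in their conditional subdistribution functions. By integration by parts, this changes them by $O_P(\nu^{-1/2})$, uniformly over subjects and over $[0,t_1]$. Imputation from the true $S$ and $G_k$ would produce exact null samples. By (F1) and Jensen's inequality, the group averages of the modified conditional functions are therefore within $O_P(\nu^{-1/2})$ of the true subdistribution functions. So are the permuted empirical ones, and (F2) applies.

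It follows that both datasets have $2\nu^{9/10}\rho^l\{1+o_P(1)\}$ failures in $E_l$. Call a failure in $[0,t]$ *early*. All pairs of early failures are eligible, and there are $o_P(\nu)$ other failures. Hence both datasets have $c_0\nu^2\{1+o_P(1)\}$ eligible pairs, for the same $c_0>0$.

**Step 3: the stages.** Let $\xi_l$ and $\xi_l^p$ be the vectors of the two groups' failure counts in stage $l$, before and after permutation. The coordinates of $\xi_1,\dots,\xi_J$ converge to independent Poisson$(\lambda)$ variables.

Write $\sim$ when a ratio tends to one in probability. Throughout the failure window of stage $l$, each original group has $\sim q_l$ subjects at risk, and the KM survival estimates are $\sim s$. Thus $\widehat S$ jumps by $\sim s/(2q_l)$ at each failure. The product of a group's two KM estimators is its fraction at risk, so $\widehat G_k\sim q_l/(s\nu)$.

For $x$ in this window, $E\{(1-\Delta)I(T<x)/S(T)\}=\mathrm{pr}(C<x)\to1$ in each group. The law of large numbers gives
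$$
\sum_{i\text{ moved into group }k}\frac{(1-\Delta_i)I(T_i<x)}{\widehat S(T_i)}\sim\frac\nu2 . \tag{2}
$$
So an original failure in stage $l$ has, in each group, a conditionally expected number of imputed and uncensored copies
$$
\sim\frac\nu2\cdot\frac{s}{2q_l}\cdot\frac{q_l}{s\nu}=\frac14 .
$$
Each subject contributes probability $O_P(1/\nu)$, so these counts converge jointly to independent Poisson$(1/4)$ variables. The subject who actually failed keeps its label with probability $1/2$. If it is moved, it is censored with probability tending to one.

Therefore the pairs $(\xi_l,\xi_l^p)$ converge jointly to independent copies of a pair $(\xi,\xi^p)$. Given $\xi$, the vector $\xi^p$ is a sum of independent vectors $V$, one for each original failure. Each $V$ has two independent Poisson$(1/4)$ coordinates, with an independent Bernoulli$(1/2)$ variable added in the failure's own group.

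At the start of the failure window, each permuted group has $\sim q_l/2$ retained subjects at risk. By (2), the conditionally expected number of moved subjects at risk is
$$
\sim\frac{q_l}{s\nu}\Big\{\frac{s\nu}2+O_P(q_l)\Big\}\sim\frac{q_l}2 ,
$$
and this count concentrates because $q_l\to\infty$. Hence in both datasets, $\nu$ times the KM mass of a stage-$l$ failure is
$$\sim W_l:=s\nu/q_l=s\nu^{19/20}\rho^{-l}.$$

**Step 4: the statistic.** This step applies to either dataset. Let $p_1,p_2$ be the proportions of the two columns of a table that lie inside the interval, and $\bar p$ the pooled proportion. Since $|p_1-p_2|\le6\bar p(1-\bar p)$, the Pearson statistic is $O(\nu|p_1-p_2|)$. So is the likelihood-ratio statistic, which is at most twice the Pearson statistic. There are four kinds of pairs.

1. *A member of the pair fails after $t_1$.* There are $O_P(\nu q_1)$ such pairs, contributing $O_P(\nu^2q_1)$ in total.
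2. *$i$ is an anchor failure and $j$ is early.* Then $b_{ij}\ge2a-t>z_J+5$, so the pair is ineligible.
3. *$T_i\in E_l$ with $l\ge1$, and $T_j\in E_0$.* The interval starts in $E_0$ and ends in $(z_l-1,z_l+2)$.
4. *All other pairs.* These have $b_{ij}\le t_1$. In particular, for two failures in $E_1\cup\dots\cup E_J$ we have $2T_i-T_j\le a+2(c_J+1)-c_1=a+12J-1$. By Step 2, the total contribution is $O_P(\nu^{5/2})$.

An interval of the third kind contains some anchor mass and stages $1,\dots,l$. The anchors contribute $O_P(\nu^{9/10})$ to the inside entries of its table, and the earlier stages contribute $O_P(\rho W_l)$. The inside entries are thus $W_l\{\xi_l+o_P(1)\}$, uniformly over these pairs.

Since $W_l=o(\nu)$, the statistic of the table is $W_l\{\varphi(\xi_l)+o_P(1)\}$, where
$$
\varphi(x_1,x_2)=\frac{(x_1-x_2)^2}{x_1+x_2}\qquad\text{or}\qquad
\varphi(x_1,x_2)=2\sum_{k=1}^2x_k\log\frac{2x_k}{x_1+x_2},
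$$
extended by continuity to the boundary of the quadrant. There are $\sim4\nu^{9/5}\rho^l$ such pairs, and $4\nu^{9/5}\rho^lW_l=4s\nu^{11/4}$ for every $l$. These pairs dominate, so
$$
Q=\frac{4s\nu^{3/4}}{c_0}\Big\{\sum_{l=1}^J\varphi(\xi_l)+o_P(1)\Big\},\qquad
Q^p=\frac{4s\nu^{3/4}}{c_0}\Big\{\sum_{l=1}^J\varphi(\xi^p_l)+o_P(1)\Big\}. \tag{3}
$$

**Step 5: comparison.** Both functions $\varphi$ are convex and positively homogeneous, hence subadditive. With $\kappa=\varphi(1,0)$, we have $\varphi(x)\le\kappa(x_1+x_2)$. Also $E(V_1+V_2)=1$, $\varphi(1,1)=0$, and $V=(1,1)$ with positive probability. Thus $E\varphi(V)=\theta\kappa$ for an absolute constant $\theta<1$.

Choose $\lambda$ with $e^{-2\lambda}>\theta$. By subadditivity,
$$
E\varphi(\xi^p)\le2\lambda\theta\kappa<2\lambda e^{-2\lambda}\kappa\le E\varphi(\xi),
$$
where the last inequality keeps only the event of exactly one failure. By (3) and the portmanteau theorem, $\limsup_\nu\beta_\nu(P_\nu)$ is at most the probability that a sum of $J$ independent copies of $\varphi(\xi^p)-\varphi(\xi)$ is nonnegative. Their mean is negative, so this probability is below $\varepsilon$ for large $J$. ∎

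### Proof of Theorem 2

Let $D_*$ be chosen uniformly among $D_1,\dots,D_B$, and put $c=\limsup d_n/\sqrt n<\infty$. If $Q$ is the indicator of a set $\mathcal A$ of datasets, then
$$
Ep_Q=\frac12+\frac{B}{2(B+1)}\{P(D_*\in\mathcal A)-P(D_0\in\mathcal A)\}.
$$
Therefore (1) implies that, uniformly over nulls,
$$
d_{TV}\{\mathrm{law}(D_*),\mathrm{law}(D_0)\}\to0 . \tag{4}
$$

Fix the null $P$ of the theorem, and write $E_k$ for expectation in group $k$. For square-integrable functions $\psi=(\psi_1,\dots,\psi_K)$ of $(T,\Delta)$, put $\|\psi\|^2=\sum_k\pi_kE_k\psi_k^2$ and
$$
L(\psi;D)=n^{-1/2}\sum_{(T,\Delta,k)\in D}\{\psi_k(T,\Delta)-E_k\psi_k\}.
$$
We measure how much the scheme can change this sum by
$$
e(\psi)=\limsup_nE\min\{1,|L(\psi;D_*)-L(\psi;D_0)|\}.
$$
The functional $e$ is subadditive, and (4) gives $e(\psi)\le2\|\psi\|$. Every subsequential limit $(\zeta_0,\zeta_*)$ of $(L(\psi;D_0),L(\psi;D_*))$ has two equal centered normal marginals.

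Multiplying a failure or censoring hazard by $1+n^{-1/2}v$, with $v$ bounded, gives the log-likelihood ratio
$$
L(\psi;D_0)-\|\psi\|^2/2+o_P(1), \tag{5}
$$
where $\psi$ is the corresponding score. This follows by Taylor expansion, since the $o(n)$ subjects set aside contribute $o_P(1)$. The likelihood ratios are uniformly integrable, and Le Cam's third lemma applies (van der Vaart, 1998, Theorem 6.6).

**Step 1: censoring scores cannot change.** For bounded $v$, let
$$\chi^v_k=(1-\Delta)v_k(T)-\int_0^Tv_k\,d\Lambda_k^c .$$
We claim that $e(\chi^v)=0$. Multiplying the censoring hazards by $1+\theta n^{-1/2}v_k$ gives another null, so (4) holds there too. With $\sigma=\|\chi^v\|$, the third lemma yields
$$
E\{\zeta_*\exp(\theta\zeta_0-\theta^2\sigma^2/2)\}=\theta\sigma^2\quad\text{for all }\theta .
$$
Differentiating at zero gives $E\zeta_*\zeta_0=\sigma^2$. Hence $\zeta_*=\zeta_0$ almost surely.

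**Step 2: censoring times cannot be invented.** We claim that for bounded $g$,
$$
e\{(1-\Delta)g\}\le2c\sum_kE_k\{(1-\Delta)|g_k(T)|\}. \tag{6}
$$
It suffices to treat one group $k$. We use a random support, a device also found in lower bounds for sample amplification (Axelrod et al., 2020).

Let $J\ge n^3$ be a power of two. Divide the time axis into $J$ cells of equal censoring probability, and each cell into $J$ subcells of equal probability. Select one subcell of each cell uniformly and independently, and call the selection $\omega$. Let $P^\omega$ be the null obtained by conditioning the censoring time of group $k$ on the selected subcells.

Let $\mathcal A_\omega$ be the set of datasets whose censored times in group $k$ lie in distinct selected subcells. We have $P^\omega(D_0\in\mathcal A_\omega)\ge1-n^2/J$. By (4), $P^\omega(D_*\in\mathcal A_\omega)\to1$ uniformly in $\omega$.

Now generate all failure and censoring times from $P$. If the censoring times $C_i$ of group $k$ occupy distinct cells, select their subcells, and complete $\omega$ uniformly in the other cells. The joint law of $\omega$ and the times is within $n^2/J$ in total variation of the preceding mixture. So $D_*\in\mathcal A_\omega$ still has probability tending to one. Two further events are negligible.

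- A censored time of $D_*$ in group $k$ lies in the selected subcell of a cell containing no $C_i$. This has probability at most $n/J$.
- Such a time shares a cell with an unobserved $C_i$. Given the observed data and $D_*$, the probability for one failed subject is at most $n/\{JG_k(T_i)\}$. Since $E_k\{\Delta/G_k(T)\}\le1$, the total is at most $n^2/J$.

Thus, with $P$-probability tending to one, the censored times of $D_*$ in group $k$ occupy distinct cells, each containing an observed censoring time of that group.

Let $g_k\ge0$ be constant on the cells of a fixed dyadic quantile partition. On the above event, the sum of $(1-\Delta)g_k(T)$ over $D_*$ is at most its sum over the full data. Hence
$$\zeta_*-\zeta_0\le cE_k\{(1-\Delta)g_k(T)\}.$$
The left side has mean zero, so its mean absolute value is at most twice the right side. Splitting into positive and negative parts, and then approximating in $L^2$, proves (6).

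**Step 3: failure scores.** Let $\psi$ be square integrable and $\gamma>0$. We claim that there are bounded $v$ and $g$ with
$$
\|\psi+\chi^v-(1-\Delta)g\|\le\gamma . \tag{7}
$$
By assumption, $\Lambda_k^c$ is continuous and strictly increasing on $\{y_k>0\}$. We can therefore approximate $\psi_k(T,1)$ in $L^2$ on $\{\Delta=1\}$ by $f_k\{\Lambda_k^c(T)\}$, where $f_k$ is continuously differentiable with compact support in $(0,\infty)$. With $v_k=f_k'\circ\Lambda_k^c$, this function equals $-\chi_k^v$ on $\{\Delta=1\}$. Then choose $g_k$ to approximate $\psi_k+\chi_k^v$ on $\{\Delta=0\}$. This proves (7).

Steps 1 and 2 now give
$$
e(\psi)\le2\gamma+2c\sum_kE_k\{(1-\Delta)|g_k(T)|\}. \tag{8}
$$
In case (a) we have $c=0$, so $e(\psi)=0$ for every $\psi$.

In case (b), choose constants $h_k$ with $\sum_k\pi_kh_k=0$, and take $\psi_k=h_k(\Delta-T)$. Then $\sigma^2=\|\psi\|^2=\sum_k\pi_kh_k^2/2$. For $x>0$ consider the map
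$$
\phi(T,\Delta)\mapsto e^x\phi(T-x,\Delta)I(T>x).
$$
By lack of memory, it preserves $L^2$ norms and multiplies $L^1$ norms by $e^{-x}$. It sends censoring scores to censoring scores. It sends $\psi$ to $\psi^u$, where $u_k(t)=e^xh_kI(t>x)$.

Applying the map to (7) gives (8) for $\psi^u$, with the last term multiplied by $e^{-x}$. As $\gamma$ is arbitrary, $e(\psi^u)\to0$ when $x\to\infty$, while $\|\psi^u\|=\sigma$. The logrank statistic with weight $I(t>x)$ has limiting noncentrality $\sigma^2$ for every $x$. We fix $h$ so that its power exceeds $1-\varepsilon$.

**Step 4: power.** It remains to show that, for fixed $\sigma=\|\psi^u\|$, the limiting power of every statistic is at most $\alpha+\varepsilon$ once $e(\psi^u)$ is small enough. If $\sigma=0$, this follows from (1) and (5).

Otherwise write $L=L(\psi^u;\cdot)$, and suppose $e(\psi^u)\le\gamma<1$. For an interval $\mathcal I$, let $V$ be the fraction of $b\ge1$ for which exactly one of $L(D_b)$ and $L(D_0)$ is in $\mathcal I$. Markov's inequality and the normal limit give
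$$\limsup EV\le\kappa:=(1+2/\sigma)\sqrt\gamma .$$

Define $Q'=\arctan Q_n$ on $\{L\in\mathcal I\}$ and $Q'=-2$ elsewhere. If $L(D_0)\in\mathcal I$, then $p_{Q'}\le p_{Q_n}+V$. Otherwise $p_{Q'}\le U+V$. Apply (1) to $Q'$ at level $\alpha+\sqrt\kappa$, and use $P(V>\sqrt\kappa)\le\sqrt\kappa+o(1)$. Subtracting $\alpha P\{L(D_0)\notin\mathcal I\}$ gives
$$
P\{p_{Q_n}\le\alpha,\ L(D_0)\in\mathcal I\}\le\alpha P\{L(D_0)\in\mathcal I\}+2\sqrt\kappa+o(1). \tag{9}
$$

Approximate $\exp(z-\sigma^2/2)$ within $\varepsilon/4$ in $L^1\{N(0,\sigma^2)\}$ by a finite sum $\sum_ja_jI(z\in\mathcal I_j)$ with $a_j\ge0$. This choice depends only on $\sigma$ and $\varepsilon$. By (5) and (9),
$$
\limsup_nP_n^u(p_{Q_n}\le\alpha)\le\alpha+\varepsilon/2+2\sqrt\kappa\sum_ja_j .
$$
This is at most $\alpha+\varepsilon$ for small $\gamma$. Step 3 completes both parts. ∎

### Proof of Theorem 3

Condition on the pilot. At time $t$, call each pair $(\Delta,A)$ allowed by step 1 of the procedure a *channel*. Its hazard is $d\Lambda$ if $\Delta=1$, and $d\Lambda_k^c$ if $(\Delta,A)=(0,\{k\})$.

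**An ideal process.** Run steps 1–4 without stopping, and add fictitious records as follows. In each channel, each integer $h$ with
$$R_A^0+Z_A<h\le\max_bR_A^b$$
generates records at the hazard of the channel. These have $H=h$ and act only through step 3. No such $h$ exists before the first shortage, so the ideal and actual processes agree until then. Let $D_b^*$ be the ideal datasets, with $D_0^*=D_0$.

Fix a channel, and express rates as multiples of its hazard. Records of $D_0$ from group $k\in A$ occur at rate $R_k^0$, and receive each value $h\le R_A^0$ with probability $1/R_A^0$. So each such $h$ occurs at rate one, and its label in $D_0$ is $k$ with probability $R_k^0/R_A^0$. Each larger $h\le\max_bR_A^b$ also occurs at rate one, through a reserve or a fictitious record.

The process can therefore be described without singling out $b=0$. Each $h\le\max_bR_A^b$ occurs at rate one. When it occurs, every $b\in\{0,\dots,B\}$ with $R_A^b\ge h$ receives a record, and the labels are drawn independently with probabilities $R_l^b/R_A^b$.

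This compensator depends only on the past of the $B+1$ datasets and is invariant under permuting them. The compensator of a marked point process in its own filtration determines its law (Jacod, 1975). Hence $(D_0^*,\dots,D_B^*)$ is exchangeable. In particular, each $D_b^*$ is an exact null sample.

**The probability of a shortage.** A record with $A=\{k\}$ cannot cause the first shortage: if $R_k^b=R_k^0+Z_k$, then $H\le R_k^b$ and both sides decrease. So a first shortage in group $k$ occurs at a time $t\le\sigma_k$. Just after that time, either
$$
R_k^b>(m_k+r/2)y_k(t)\ \text{ for some }b\ge1,\qquad\text{or}\qquad R_k^0+Z_k<(m_k+r/2)y_k(t). \tag{10}
$$
The counts in (10) are numbers at risk in i.i.d. samples of sizes $m_k$ and $m_k+r$. Divided by $y_k(t)$, each is a martingale in its own filtration. As in Wellner (1978), apply Doob's inequality to its exponential and use the binomial Chernoff bound at $\sigma_k$. Each of the $B+1$ inequalities then holds somewhere on $[0,\sigma_k]$ with probability at most
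$$\exp\{-r^2y_k(\sigma_k)/(8n)\}.$$

Finally, $y_k(\sigma_k)$ is the $\lceil\eta r\rceil$-th smallest of $r$ uniform variables. It is below $\eta/2$ with probability at most $e^{-\eta r/6}\le e^{-\eta r^2/(16n)}$. A union bound gives $\delta$. The statements about $p$-values follow from exchangeability. ∎

### Proof of Theorem 4

Since $\eta r^2/n\to\infty$, Theorem 3 gives (1). Since $\eta\to0$, we also have $\mathrm{pr}(\sigma_k\ge t)\to1$ whenever $y_k(t)>0$.

**(a)** Under $P$, each $L_w(D_b^*)$ is the terminal value of a martingale of the ideal process, with jumps $O(n^{-1/2})$. For one dataset, the predictable covariation of $L_w$ and $L_v$ converges to
$$\langle w,v\rangle=\sum_k\pi_k\int w_kv_ky_k\,d\Lambda .$$
For datasets $b\ne b'$, it equals
$$
n^{-1}\int\sum_A\min(R_A^b,R_A^{b'})\,\bar w_A^b\,\bar v_A^{b'}\,d\Lambda,\qquad
\bar w_A^b=\sum_{k\in A}R_k^bw_k\big/R_A^b, \tag{11}
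$$
where the sum is over failure channels and $0/0=0$.

Suppose $w$ is a contrast, and fix $t$. With probability tending to one, all groups with $y_k(t)>0$ share one channel and the other groups are empty. In that channel $\bar w_A^b\to0$ in probability. The integrand of (11), including the factor $n^{-1}$, is bounded, and its expected absolute value is at most a constant times $\sum_ky_k(t)$. Since $\int y_k\,d\Lambda\le1$, dominated convergence shows that (11) tends to zero in $L^1$.

Rebolledo's martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1) now gives a joint normal limit. In this limit, the contrast vectors of different datasets are independent, and those with $b\ge1$ are independent of $L_u(D_0)$. By Theorem 3, the same holds for the actual datasets.

By (5) and the third lemma, passing to $P_n^u$ shifts $L_w(D_0)$ by $\langle w,u\rangle$ and leaves the contrasts of $D_1,\dots,D_B$ unchanged in the limit. The datasets of the oracle test have the same joint limit.

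By regularity and contiguity, the Prokhorov distance between the laws of the two vectors of $B+1$ statistics tends to zero. The oracle vector is tight, its coordinates are independent, and its last $B$ coordinates have a continuous limit. Thus no subsequential limit has ties with the first coordinate, and the rejection probabilities differ by $o(1)$.

**(b)** We show that a shortage occurs with probability tending to one. Let $W$ be the difference at $x_0$ between the Nelson–Aalen estimators of groups $g$ and $l$ in $D_1$.

Suppose there is no shortage. The differences $R_k^0+Z_k-R_k^1$ are nonnegative, and their sum starts at $Kr$ and never increases. Moreover, $D_1$ omits only $Kr$ of the processed records, and censored records keep their labels. So the counting processes of each group in $D_1$ differ from those of the processed data by $O(r)=o(n)$, uniformly in time. By (F2), on this event,
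$$
W=\log\{S_l(x_0)/S_g(x_0)\}+o_P(1). \tag{12}
$$

Now condition on the data and follow the same difference record by record. Stop at $\min(x_0,\sigma_g,\sigma_l)$, at a shortage, or when $\min(R_g^1,R_l^1)<an$, where
$$a=\tfrac12\min\{\pi_gy_g(x_0),\pi_ly_l(x_0)\}.$$
When $D_1$ receives a failure, the increment is $1/R_g^1$ with probability $R_g^1/R_A^1$, and $-1/R_l^1$ with probability $R_l^1/R_A^1$, provided $A$ contains both groups. All other increments are zero. The stopped difference is thus a martingale with at most $n$ increments, each bounded by $1/(an)$, so it is $o_P(1)$.

Without a shortage, the probability of stopping before $x_0$ tends to zero, and hence $W=o_P(1)$ on that event. The constant in (12) is nonzero, so the probability of no shortage tends to zero. ∎
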